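# ESTIMATING A CONDITIONAL EXPECTATION FROM STORED PATHS WITHOUT THE SCORE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the estimation of $\alpha\mapsto\mathbb E[g_1(X,Y)\mid g_2(U,V)=\alpha]$ from $N$ stored paths when the input distributions are unknown. We assume that $(X,U)$ is independent of $(Y,V)$, that $U$ and $V$ have bounded and otherwise arbitrary densities on $[0,1]$, that $g_1$ is a nonconstant mixture of bounded products, and that $g_2$ is analytic and depends on both arguments. The loss is absolute error, averaged over $\alpha$. If $g_2$ has the additive form used by the conditional density method, up to local changes of variables, then no estimator is uniformly consistent. For every other $g_2$ with nonvanishing partial derivatives, the minimax rate is exactly $N^{-1/2}$. When stationary points are present and $g_1$ depends on both arguments, we determine the rate within a factor $\sqrt{\ln N}$.

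## 1 INTRODUCTION

Simulated paths are often kept so that prices and risk measures can be updated when new information arrives. The update is a conditional expectation given an event of probability zero, so in general no stored path satisfies the condition. Integration by parts converts such a quantity into a ratio of ordinary expectations (Fournié et al. 2001). For two independent blocks $(X,U)$ and $(Y,V)$, the conditional density method (CDM) of Daveloose et al. (2019) does this when the conditioning variable $g_2(U,V)$ is a monotone function of $U+g^*(V)$. Zhou et al. (2021) removed this additive restriction with the generalized likelihood ratio (GLR) method of Peng et al. (2018). Both representations use the score of $(X,U)$, so its density must be known and differentiable. Conditional Monte Carlo (L'Ecuyer et al. 2022) and later extensions of GLR (Ren and Fu 2025) also use the input distribution.

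We ask what can be done with the paths alone. Independence allows the first block of one path to be joined to the second block of another, which produces $N^2$ paths. Kernel estimators built in this way can estimate a density at rate $N^{-1/2}$ (Frees 1994; Schick and Wefelmeyer 2004; Giné and Mason 2007), provided that smoothness assumptions control their bias. We make no smoothness assumption on the distributions.

For bounded input densities on $[0,1]$ and analytic $g_2$, the answer is decided by the restriction that distinguishes CDM from GLR. The additive functions are exactly those for which uniformly consistent estimation, on average over $\alpha$, is impossible (Theorems 4 and 8). For all others with nonvanishing partial derivatives, the minimax rate is $N^{-1/2}$, with no logarithmic loss (Theorem 6). Theorem 8 allows stationary points that move with $V$, a case that Zhou et al. (2021) left open for GLR. Recombining paths is not sufficient for these results: in a family of examples covered by Theorem 6, the finite difference (FD) ratio on all $N^2$ pairs has an arbitrarily small convergence exponent, however its perturbation is chosen (Proposition 9).

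We draw on ideas from other fields. The distinction between additive and nonadditive functions is that of Elekes and Rónyai (2000). Joly et al. (1995) and Christ (2020) showed that nonadditivity has a smoothing effect, and Pham (2026) obtained $L^2$ estimates by regrouping four variables into a Radon transform with fold singularities. Our concentration inequality uses creation and annihilation operators, as in Bandeira et al. (2026). The step that connects them is that the regrouped transform which controls the bias is also the quantity which multiplies the logarithm in the concentration inequality. A minimum distance estimator in the spirit of Yatracos (1985) then attains the exact rate.

Section 2 sets up the problem and collects three lemmas. Section 3 treats the three types of $g_2$. Section 4 gives examples, and Section 5 concludes.

## 2 ESTIMATING A CONDITIONAL EXPECTATION WITHOUT THE SCORE

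This section defines the minimax risk and reduces its analysis to the estimation of a bilinear map.

### 2.1 Problem Formulation

We observe $N\ge2$ independent copies of $(X,U,Y,V)$, where $X$ and $Y$ take values in given Borel sets. The functions $g_1,g_2$ and a constant $M>1$ are known. We abbreviate $g_2$ to $g$ and write $g_u,g_v$ for its partial derivatives.

**Assumption 1** $(X,U)$ is independent of $(Y,V)$, and $U,V$ have densities $f_U,f_V\le M$ on $[0,1]$.

**Assumption 2** The function $g_1$ is not constant, and $g_1(x,y)=\int\xi_z(x)\eta_z(y)\,\nu(dz)$ for a finite measure $\nu$ and jointly measurable $\xi,\eta$ with values in $[-1,1]$.

**Assumption 3** The function $g$ is real analytic near a closed square $S_0\subset[-1,2]^2$ whose interior contains $[0,1]^2$. Neither $g_u$ nor $g_v$ vanishes identically.

Assumption 2 allows any nonconstant bounded measurable function of $x$. On bounded ranges it also allows any nonconstant Lipschitz function of $x+y$, such as a put payoff, because a compactly supported Lipschitz function has an integrable Fourier transform.

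Let $p$ be the density of $g(U,V)$ and let $m(\alpha)=\mathbb E[g_1(X,Y)\mid g(U,V)=\alpha]$. The minimax risk is
$$
\mathcal R_N=\inf_{\hat m}\ \sup\ \mathbb E\int|\hat m(\alpha)-m(\alpha)|\,p(\alpha)\,d\alpha ,
$$
where the supremum is over all distributions satisfying Assumption 1.

Where $g_ug_v\ne0$, define the Blaschke curvature
$$
\kappa=\kappa_g=\partial_u\partial_v\ln|g_u/g_v| .
$$
The function $g_u^2g_v^2\kappa$ extends analytically to $S_0$. We call $g$ *separable* if $\kappa\equiv0$. On a rectangle where $g_ug_v\neq0$, this says that $g_u/g_v=\psi_1'(u)/\psi_2'(v)$, or equivalently that
$$
\psi_0(g(u,v))=\psi_1(u)+\psi_2(v) \tag{1}
$$
for smooth $\psi_i$ with nonvanishing derivatives. After the change of variable $u\mapsto\psi_1(u)$, this is the form required by CDM.

Throughout, $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on $g_1,g,M$.

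### 2.2 A Ratio Representation and a Lower Bound

For integrable $f,h$ on $[0,1]$, let $T(f,h)$ be the density of the image of $f(u)h(v)\,du\,dv$ under $g$. For marks $\xi=\xi(X)$ and $\eta=\eta(Y)$ in $[-1,1]$, put
$$
f(u)=\mathbb E[\xi\mid U=u]f_U(u),\qquad h(v)=\mathbb E[\eta\mid V=v]f_V(v). \tag{2}
$$
Then $|f|,|h|\le M$.

**Lemma 1** Under Assumptions 1–3, suppose that a measurable function $\hat T$ of $(\xi_i,U_i,\eta_i,V_i)_{i\le N}$ satisfies $\mathbb E\|\hat T-T(f,h)\|_1\le\epsilon_N$ for all distributions and marks. Then $\mathcal R_N\le C\epsilon_N$.

*Proof.* By independence, $q=mp$ equals $\int T(f_z,h_z)\nu(dz)$, where $f_z,h_z$ correspond to the marks $\xi_z,\eta_z$. Also $p=T(f_U,f_V)$. We therefore have estimators $\hat q,\hat p$ with mean $L^1$ errors at most $C\epsilon_N$.

Let $b_0=\sup|g_1|$. Let $\hat m$ be $\hat q/\hat p$ truncated to $[-b_0,b_0]$ when $\hat p>0$, and zero otherwise. If $\hat p>0$, then
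$$
|\hat m-m|p\le|\hat q-m\hat p|+2b_0|\hat p-p|\le|\hat q-q|+3b_0|\hat p-p|.
$$
If $\hat p\le0$, then $|\hat m-m|p\le b_0|\hat p-p|$. Integrating completes the proof. □

Divide $[0,1]$ into equal intervals $I_1,\dots,I_N$, and set
$$
p_j=T(\mathbf 1_{I_j},1),\qquad \rho_N^U=\int\Big(\sum_{j=1}^Np_j(\alpha)^2\Big)^{1/2}d\alpha. \tag{3}
$$
Define $\rho_N^V$ in the same way from $T(1,\mathbf 1_{I_j})$. Both numbers depend only on $g$ and $N$, and both are at least $N^{-1/2}$ by the Cauchy–Schwarz inequality.

**Lemma 2** Under Assumptions 1–3, if $g_1$ depends on $x$, then $\mathcal R_N\ge c\rho_N^U$. If it depends on $y$, then $\mathcal R_N\ge c\rho_N^V$. In particular, $\mathcal R_N\ge cN^{-1/2}$.

*Proof.* By symmetry it suffices to prove the first claim. After an affine change of $g_1$, there are $x_{\pm1},y_0$ with $g_1(x_{\pm1},y_0)=\pm1$. Let $U,V$ be uniform, let $Y=y_0$, and let $X=x_{s_j}$ when $U\in I_j$. Then $p$ is fixed and $mp=\sum_js_jp_j$.

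Give the $s_j$ the prior of independent fair signs. Given the data, the signs indexed by the set $\mathcal E$ of unvisited intervals are still independent and fair. By symmetry and Khintchine's inequality, the posterior mean of $|\hat mp-mp|$ at each $\alpha$ is at least
$$
c\Big(\sum_{j\in\mathcal E}p_j^2\Big)^{1/2}\ge c\sum_{j\in\mathcal E}p_j^2\Big/\Big(\sum_jp_j^2\Big)^{1/2}.
$$
Since $\mathbb P(j\in\mathcal E)=(1-1/N)^N\ge1/4$, the claim follows. □

### 2.3 Averages of Random Operators

For Gaussian matrices, a moment bound of the form used below is Corollary 2.4 of Bandeira et al. (2026). We prove the version for independent samples that we need, with the Hoeffding decomposition in place of Fock space.

**Lemma 3** Let $\omega,\omega',\omega_1,\dots,\omega_N$ be i.i.d., and let $B=B(\omega)$ be a random operator between separable real Hilbert spaces. Suppose that
$$
\|B\|\le R,\qquad\|\mathbb EB^*B\|,\ \|\mathbb EBB^*\|\le\sigma^2,\qquad\mathbb E\|B\|_{HS}^2\le D\sigma^2 .
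$$
Suppose also that, for all square-integrable vector-valued functions $a,b$,
$$
\big|\mathbb E\langle B(\omega)a(\omega'),B(\omega')b(\omega)\rangle\big|\le\gamma^2\|a\|_{L^2}\|b\|_{L^2}, \tag{4}
$$
and that the same holds for $B^*$. Then, for every positive integer $n\ge\ln(2D)$,
$$
\mathbb E\Big\|\frac1N\sum_{i=1}^NB(\omega_i)-\mathbb EB\Big\|\le4\sqrt{\frac{\sigma^2+n\gamma^2}{N}}+\frac{4nR}N .
$$
Condition (4) always holds with $\gamma=\sigma$.

*Proof.* The last claim follows from the Cauchy–Schwarz inequality and independence.

The self-adjoint operator $Z=\begin{pmatrix}0&B^*\\B&0\end{pmatrix}$ on the direct sum $H$ satisfies the same hypotheses with $2D$ in place of $D$. We work in the space of square-integrable $H$-valued functions of $(\omega_1,\dots,\omega_N)$. Let $Z_i$ be multiplication by $Z(\omega_i)-\mathbb EZ$, let $P_i$ integrate out $\omega_i$, and let $P_i^\perp=1-P_i$. Let $\mathcal H_k$ be the sum of the eigenspaces of $\sum_iP_i^\perp$ with eigenvalues at most $k$. Since $P_iZ_iP_i=0$,
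$$
S:=\sum_iZ_i=S_++S_+^*+S_\circ,\qquad S_+=\sum_iZ_iP_i,\qquad S_\circ=\sum_iP_i^\perp Z_iP_i^\perp .
$$
The operator $S_+$ maps $\mathcal H_k$ into $\mathcal H_{k+1}$, while $S_+^*$ and $S_\circ$ map it into itself.

Let $F\in\mathcal H_n$, so that $\sum_i\|P_i^\perp F\|^2\le n\|F\|^2$. Then $|\langle S_\circ F,F\rangle|\le2nR\|F\|^2$. Hence $S_\circ$ has norm at most $2nR$ on $\mathcal H_n$.

In the expansion of $\|S_+F\|^2$, each diagonal term is at most $\sigma^2\|F\|^2$. For $i\ne j$, the identity $Z_iP_i=P_i^\perp Z_iP_i$ gives
$$
\langle Z_iP_iF,Z_jP_jF\rangle=\langle Z_iP_iP_j^\perp F,\ Z_jP_jP_i^\perp F\rangle .
$$
With the other coordinates fixed, $P_iP_j^\perp F$ is a centered function of $\omega_j$, and $P_jP_i^\perp F$ is a centered function of $\omega_i$. The terms containing $\mathbb EZ$ therefore vanish, and (4) bounds the inner product by $\gamma^2\|P_i^\perp F\|\|P_j^\perp F\|$. Summing gives
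$$
\|S_+F\|^2\le N(\sigma^2+n\gamma^2)\|F\|^2 .
$$
By duality the same bound holds for $S_+^*F$. Thus $\|SF\|\le K\|F\|$ on $\mathcal H_n$, where $K=2\sqrt{N(\sigma^2+n\gamma^2)}+2nR$.

Regard the vectors $e_l$ of an orthonormal basis of $H$ as constant functions. Then
$$
\mathbb E\|S\|^{2n}\le\sum_l\mathbb E\|S^ne_l\|^2\le K^{2n-2}\sum_l\mathbb E\|Se_l\|^2\le K^{2n-2}\,2DN\sigma^2\le2DK^{2n}.
$$
The result follows because $(2D)^{1/(2n)}\le2$. □

## 3 MAIN RESULTS

We write $\tau_tk(\alpha)=k(\alpha+t)$, and $|\cdot|$ denotes Lebesgue measure when applied to a set. We use the following standard facts (Bierstone and Milman 1988). Let $F\not\equiv0$ be analytic near $S_0$, and let $\mathcal Z$ consist of $\partial S_0$ and the zeros of $F$ in $S_0$. Then $\mathcal Z$ is a finite union of points and arcs of finite length, and the Łojasiewicz inequality holds. Thus, on $S_0$, for some $d\ge1$ and with constants depending on $F$,
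$$
|F|\ge c\operatorname{dist}(\cdot,\mathcal Z)^d,\qquad|\{\operatorname{dist}(\cdot,\mathcal Z)\le s\}|\le Cs,\qquad|\{|F|\le s\}|\le Cs^{1/d}. \tag{5}
$$

### 3.1 Separable $g_2$

Under (1), oscillations in the two blocks can resonate at frequencies too high for the sample to detect.

**Theorem 4** Under Assumptions 1–3, if $g$ is separable, then $\inf_N\mathcal R_N>0$.

*Proof.* Exchanging the blocks if necessary, take $x_{\pm1},y_0$ as in Lemma 2. Let (1) hold on $I\times I'\subset[0,1]^2$, and put
$$
a_n=\mathbf 1_I\cos(n\psi_1),\qquad b_n=\mathbf 1_{I'}\cos(n\psi_2),\qquad\varphi_n=\mathbf 1_{g(I\times I')}\cos(n\psi_0).
$$
Fix $0<\epsilon<\min(1,M-1)$. In model $n$, let $U$ be uniform, let $X=x_{\pm1}$ with conditional probabilities $(1\pm a_n(U))/2$, and let $Y=y_0$. Let $V$ have density $(1+\epsilon b_n)/c_n$. Since $c_n\to1$, Assumption 1 holds for large $n$. Write $m^{(n)},p^{(n)}$ for the corresponding $m,p$.

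For almost every fixed value of either argument, $g$ maps Lebesgue measure in the other argument to an absolutely continuous measure. The Riemann–Lebesgue lemma then gives $\iint a_n(u)\varphi_n(g)\,du\,dv\to0$. Together with the identity $4\cos A\cos B\cos(A+B)=1+\cos2A+\cos2B+\cos(2A+2B)$, this yields
$$
\int m^{(n)}\varphi_np^{(n)}=\frac1{c_n}\iint a_n(u)(1+\epsilon b_n(v))\varphi_n(g)\,du\,dv\longrightarrow\frac{\epsilon|I||I'|}4 .
$$
In contrast, $\int k\varphi_np^{(n)}\to0$ for each fixed bounded $k$, because $\int k(g)\varphi_n(g)\,du\to0$ for almost every $v$.

Fix $N$ and an estimator, which we may truncate to $[-1,1]$. The law of the data in model $n$ has density at most $(2M)^N$ with respect to a law that does not depend on $n$. Dominated convergence gives $\mathbb E_n|\int\hat m\varphi_np^{(n)}|\to0$. Since $|\varphi_n|\le1$, the risk in model $n$ has lower limit at least $\epsilon|I||I'|/4$. □

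### 3.2 Nonseparable, Globally Invertible $g_2$

We first work on a square $Q\subset[0,1]^2$ of side $r$. Translate the coordinates and $g$ so that $Q=I\times I$, $I=[-r/2,r/2]$, and $g(0,0)=0$. For $L\ge2$ and $0<\beta\le r$, call $Q$ *$(L,\beta)$-regular* if $[-L^{10}r,L^{10}r]^2$ lies in the translated $S_0$ and, on this larger square,
$$
L^{-1}\le|g_u|,|g_v|\le L,\qquad|\kappa|\ge\beta .
$$
Choose a smooth $\chi$ with $\mathbf 1_I\le\chi\le\mathbf 1_{(-r,r)}$ and $|\chi'|\le C/r$. For $u\in I$, define $A_u$ on $L^2(\mathbb R)$ through its adjoint,
$$
A_u^*k(v)=\chi(v)k(g(u,v)).
$$
Then $\|A_u\|^2\le L$, and $T(f,h)=\int f(u)A_uh\,du$ for $f,h\in L^2(I)$. For $a,b\in L^2(I;L^2(\mathbb R))$, put
$$
F_t(a,b)=\int_I\!\int_I\langle\tau_tA_ua_s,A_sb_u\rangle\,ds\,du,\qquad
F_t^*(a,b)=\int_I\!\int_I\langle A_u^*\tau_ta_s,A_s^*b_u\rangle\,ds\,du .
$$
The indices are exchanged just as in (4). Forms of this type are analyzed by Pham (2026), and (6) below is a version of the smoothing inequality of Christ (2020). We give an elementary proof, with a nonoptimal exponent, because we need the dependence on $L$ and $\beta$.

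**Lemma 5** Under Assumption 3, if $Q$ is $(L,\beta)$-regular, then for all real $t$,
$$
|(F_t-F_0)(a,b)|+|(F_t^*-F_0^*)(a,b)|\le CL^C\beta^{-1/2}|t|^{1/14}\|a\|\|b\|.
$$
Consequently, for $f,h\in L^2(I)$,
$$
\|(\tau_t-1)T(f,h)\|_2\le CL^C\beta^{-1/4}|t|^{1/28}\|f\|_2\|h\|_2. \tag{6}
$$

*Proof.* In this proof, $C$ and $1/c$ may include fixed powers of $L$. Let $\delta=|t|^{1/7}$. Both forms have norm at most $L$, so we may assume $0<\delta\le c\beta$ with $c$ small.

*Step 1: a common representation.* Let $\tilde g(u,\cdot)$ be the inverse of $g(u,\cdot)$. For $0\le j\le7$, both $g$ and $\tilde g$ are defined on $[-L^jr,L^jr]^2$ and bounded there by $L^{j+3}r$. Their derivatives of orders one to three are bounded by $C$, and their first derivatives are at least $c$ in absolute value.

Put $\lambda=g_{uv}/(g_ug_v)$. Differentiation gives $\kappa_g=\lambda_ug_v-\lambda_vg_u$. Also, $\partial_2\ln|\partial_1\tilde g/\partial_2\tilde g|=\lambda(u,\tilde g)$. Hence
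$$
\kappa_{\tilde g}(u,g(u,v))=\kappa_g(u,v)/g_v(u,v),
$$
so $|\kappa_{\tilde g}|\ge c\beta$.

Write $x=(u,y)$ and extend $b$ by zero. Each form equals $\langle\Lambda_ta,b\rangle_{L^2(\mathbb R^2)}$, where
$$
\Lambda_ta(x)=\int_Ia_s(\Psi_t(s,x))\,e_t(s,x)\,ds .
$$
For $F_t$ and $F_t^*$, respectively,
$$
\begin{aligned}
\Psi_t&=\tilde g(u,g(s,y)+t),& e_t&=\chi(u)\chi(y)\chi(\Psi_t)\,|\partial_2\tilde g(u,g(s,y)+t)|,\\
\Psi_t&=g(u,\tilde g(s,y))+t,& e_t&=\chi(u)\chi(\tilde g(s,y))^2\,|\partial_2\tilde g(s,y)|.
\end{aligned}
$$
In both cases $e_t$ is bounded by $C$ and supported in $\{|u|\le r,\ |y|\le L^3r\}$. Its first derivatives in $(x,t)$ are at most $C/r\le C/\delta$. Since $|\partial_y\Psi_t|\ge c$,
$$
\int_{|y|\le L^3r}a_s(\Psi_t(s,u,y))^2\,dy\le C\|a_s\|^2. \tag{7}
$$

*Step 2: the role of curvature.* We have $\Psi_0=\phi(u,\zeta(s,y))$, where $(\phi,\zeta)$ is $(\tilde g,g)$ or $(g,\tilde g)$. With subscripts denoting partial derivatives, the slope $\theta=\partial_u\Psi_0/\partial_y\Psi_0$ is
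$$
\theta(s,x)=\frac{\phi_1(u,\zeta)}{\phi_2(u,\zeta)}\,\phi_2(s,\zeta).
$$
Let $\ell=\partial_2\ln|\phi_1/\phi_2|$. Using $\partial_s\zeta=-(\phi_1/\phi_2)(s,\zeta)$, we obtain
$$
\partial_s\ln|\theta|=\partial_s\zeta\,[\ell(u,\zeta)-\ell(s,\zeta)]=-\partial_s\zeta\int_u^s\kappa_\phi(z,\zeta)\,dz. \tag{8}
$$
On each of the ranges $s\ge u+\delta$ and $s\le u-\delta$, this has constant sign and absolute value at least $c\beta\delta$.

*Step 3: decomposition.* Use a smooth partition of unity in $(s-u)/\delta$ to split $e_t$ into three parts, supported where $|s-u|\le2\delta$, $s\ge u+\delta$, and $s\le u-\delta$. By (7) and Young's inequality, the first part gives an operator of norm at most $C\delta$.

Now let $e_t$ denote either of the other parts. Its first derivatives are still at most $C/\delta$. Put
$$
E_s(x)=a_s(\Psi_t(s,x))e_t(s,x)-a_s(\Psi_0(s,x))e_0(s,x).
$$
We must bound $\|\int E_s\,ds\|^2=\iint\langle E_s,E_{s'}\rangle\,ds\,ds'$. By (7), the pairs with $|s-s'|\le\delta$ contribute at most $C\delta\|a\|^2$.

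*Step 4: integration by parts.* Fix $|s-s'|>\delta$. By density we may take $a_s,a_{s'}$ smooth. For $|t_1|,|t_2|\le\delta^7$, let $\Psi,e$ be evaluated at $(t_1,s,x)$, and let $\bar\Psi,\bar e$ be evaluated at $(t_2,s',x)$. Put
$$
J(t_1,t_2)=\int a_s(\Psi)\,a_{s'}(\bar\Psi)\,e\bar e\,dx .
$$
The vector field $\mathcal L=(\partial_y\bar\Psi)\partial_u-(\partial_u\bar\Psi)\partial_y$ is divergence free and annihilates $a_{s'}(\bar\Psi)$. Let $\Delta=\mathcal L\Psi$. At $t_1=t_2=0$, we have $\Delta=\partial_y\Psi\,\partial_y\bar\Psi\,[\theta(s,x)-\theta(s',x)]$. Hence (8) gives, on the support of $e\bar e$,
$$
|\Delta|\ge c\beta\delta^2-C\delta^7\ge\delta^3 .
$$
Since $a_s'(\Psi)=\Delta^{-1}\mathcal L[a_s(\Psi)]$, integration by parts yields
$$
\partial_{t_1}J=\int a_s(\Psi)a_{s'}(\bar\Psi)\Big[\bar e\,\partial_{t_1}e-\mathcal L\Big(\frac{e\bar e\,\partial_{t_1}\Psi}{\Delta}\Big)\Big]dx .
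$$
The bracket is bounded by $C\delta^{-6}$. Therefore, by (7),
$$
|\langle E_s,E_{s'}\rangle|=|J(t,t)-J(0,t)-J(t,0)+J(0,0)|\le C\delta\|a_s\|\|a_{s'}\|.
$$
Altogether, $\|\Lambda_t-\Lambda_0\|\le C\delta^{1/2}$, which proves the first claim.

For (6), take $a_s=b_s=f(s)h$ and note that $\|(\tau_t-1)T(f,h)\|_2^2=2(F_0-F_t)(a,a)$. □

**Theorem 6** Under Assumptions 1–3, if $g$ is not separable and $g_ug_v\ne0$ on $[0,1]^2$, then
$$
cN^{-1/2}\le\mathcal R_N\le CN^{-1/2}.
$$

*Proof.* The lower bound is Lemma 2. By Lemma 1, it remains to estimate $T(f,h)$ for $f,h$ as in (2).

*Step 1: localization.* Shrink $S_0$ and fix $L\ge2$ so that $L^{-1}\le|g_u|,|g_v|\le L$ on $S_0$. Apply (5) to $F=\kappa$. Consider the maximal dyadic squares $Q\subset[0,1]^2$ whose side $r$ satisfies $\operatorname{dist}(Q,\mathcal Z)\ge2L^{10}r$.

These squares partition $[0,1]^2$ up to a null set. Each has $r\le1/2$ and is $(L,\beta)$-regular with $\beta=cr^d$. By maximality, each lies within distance $Cr$ of $\mathcal Z$, so at most $C/r$ of them have side $r$.

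The squares with $r<N^{-1/2}$ have total area at most $CN^{-1/2}$, and we estimate their contribution by zero. Fix any other $Q$ and translate it as above. Let $f_Q,h_Q$ be the restrictions of $f,h$ to its sides, and let $q_Q=T(f_Q,h_Q)$. Define
$$
K_\varepsilon=\frac1{2\varepsilon}\int_{-\varepsilon}^\varepsilon\tau_t\,dt,\qquad\varepsilon=N^{-14-4d},\qquad\Pi=K_\varepsilon-K_{1/N}.
$$
Then $q_Q=K_{1/N}q_Q+\Pi q_Q+(1-K_\varepsilon)q_Q$. By (6) and $\beta\ge cN^{-d/2}$, the last term has $L^2$ norm at most $CrN^{-1/2}$.

*Step 2: the coarse part.* Let $\hat q_Q^{\,0}=N^{-2}\sum_{i,j}k_{ij}$, where
$$
k_{ij}(\alpha)=\frac N2\,\xi_i\eta_j\,\mathbf 1\{(U_i,V_j)\in Q\}\,\mathbf 1\{|g(U_i,V_j)-\alpha|\le1/N\}.
$$
This FD estimator has mean $K_{1/N}q_Q$. We have $\mathbb E\|k_{ij}\|_2^2\le Cr^2N$. Moreover,
$$
\mathbb E[k_{ij}\mid\xi_i,U_i]=\xi_i\mathbf 1_I(U_i)K_{1/N}A_{U_i}h_Q
$$
has mean squared norm at most $Cr^2$, and the same holds when we condition on the other block. The variance decomposition for two-sample U-statistics gives
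$$
\mathbb E\|\hat q_Q^{\,0}-K_{1/N}q_Q\|_2^2\le Cr^2/N .
$$

*Step 3: an operator estimate.* For $\varphi\in L^2(I)$, put $\mathcal A(\varphi)=\int_I\varphi(u)\Pi A_u\,du$. The random operator $B=\xi\mathbf 1_I(U)\Pi A_U$ has mean $\mathcal A(f_Q)$. Let $\hat{\mathcal A}$ be its sample average.

In Lemma 3 we may take $R=C$ and $\sigma^2=Cr$. The integral kernel of $K_\varepsilon A_u$ is $\chi(v)\mathbf 1\{|g(u,v)-\alpha|\le\varepsilon\}/(2\varepsilon)$, so we may take $D=C/\varepsilon$ and $n\le C\ln N$.

To check (4), put $\bar a_s=f_U(s)\mathbb E[\xi a\mid U=s]$ and define $\bar b$ similarly. These maps increase norms by at most a factor $\sqrt M$. The operator $\Pi$ is self-adjoint. For $j=1,2$ we can write $\Pi^j=\int\pi_j(t)\tau_t\,dt$, where $\pi_j$ is supported in $[-2/N,2/N]$, has integral zero, and satisfies $\|\pi_j\|_1\le4$. The expectations in (4) for $B$ and $B^*$ are therefore
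$$
\int\pi_2(t)(F_t-F_0)(\bar a,\bar b)\,dt\qquad\text{and}\qquad\int\pi_1(t)(F_t^*-F_0^*)(\bar a,\Pi\bar b)\,dt .
$$
By Lemma 5 and the last claim of Lemma 3, we may take
$$
\gamma^2=C\min(r,\ r^{-d/2}N^{-1/14}).
$$
If $r\ge N^{-1/(28d+28)}$, the second bound gives $n\gamma^2\le Cr$. Otherwise $n\le C\ln(1/r)$, and the first bound gives $n\gamma^2\le Cr\ln(1/r)$. Also, $nR/N\le C\sqrt{r/N}$ because $r\ge N^{-1/2}$. Thus
$$
\mathbb E\|\hat{\mathcal A}-\mathcal A(f_Q)\|\le C\sqrt{r\ln(1/r)/N}. \tag{9}
$$

*Step 4: the fine part.* Choose $\hat f$ to minimize $\|\hat{\mathcal A}-\mathcal A(\varphi)\|$, within $1/N$, over functions on $I$ with $|\varphi|\le M$. Taking the first suitable member of a fixed $L^2$-dense sequence makes this choice measurable. Since $f_Q$ is feasible,
$$
\|\mathcal A(\hat f-f_Q)\|\le2\|\hat{\mathcal A}-\mathcal A(f_Q)\|+1/N. \tag{10}
$$
Exchange the blocks to define $\mathcal A'$ and $\hat h$. By bilinearity,
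$$
\Pi T(\hat f,\hat h)-\Pi q_Q=\mathcal A(\hat f-f_Q)\hat h+\mathcal A'(\hat h-h_Q)f_Q .
$$
Both $\hat h$ and $f_Q$ have $L^2$ norm at most $M\sqrt r$. Hence
$$
\hat q_Q=\hat q_Q^{\,0}+\Pi T(\hat f,\hat h)
$$
satisfies $\mathbb E\|\hat q_Q-q_Q\|_2\le Cr\sqrt{\ln(1/r)/N}$.

The difference $\hat q_Q-q_Q$ is supported in an interval of length $Cr$. Summing over the squares gives
$$
\sum_Q\mathbb E\|\hat q_Q-q_Q\|_1\le\frac C{\sqrt N}\sum_{r=2^{-j},\ j\ge1}\frac1r\,r^{3/2}\sqrt{\ln(1/r)}\le\frac C{\sqrt N}.\qquad\square
$$

The proof does not require $\hat f$ and $\hat h$ to be close to $f_Q$ and $h_Q$ in $L^1$. They only have to reproduce the associated operators.

### 3.3 Nonseparable $g_2$ with Stationary Points

Stationary points leave some smoothing intact, but they make conditional densities unbounded. We first establish the smoothing.

**Lemma 7** Under Assumption 3, if $g$ is not separable, then $\|(\tau_t-1)T(f,h)\|_1\le C|t|^c$ whenever $|f|,|h|\le M$.

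*Proof.* We may assume that $|t|$ is small. The function $F=g_u\cdot g_v\cdot(g_u^2g_v^2\kappa)$ is analytic and not identically zero. For small $s>0$, tile $[0,1]^2$ by squares of side $r=1/\lceil s^{-12}\rceil$. By (5), the squares contained in $\{|F|\le s\}$ contribute at most $Cs^c$.

Within distance $cs$ of any other square we have $|F|\ge s/2$, and hence $|g_u|,|g_v|,|\kappa|\ge cs$. Such a square is $(L,r)$-regular with $L=C/s$, since $L^{10}r\le Cs^2$. By (6), these squares contribute at most $Cs^{-C}|t|^{1/28}$ in total. Take $s$ to be a small power of $|t|$. □

**Theorem 8** Under Assumptions 1–3, suppose that $g$ is not separable, and let $\rho_N=\rho_N^U+\rho_N^V$ be defined by (3). Then $\rho_N\le CN^{-c}$ and
$$
\mathcal R_N\le C\rho_N\sqrt{\ln N}.
$$
If $g_1$ depends on both arguments, then also $\mathcal R_N\ge c\rho_N$.

*Proof.* The lower bound is Lemma 2. For the upper bound we again use Lemma 1.

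*Step 1: truncation.* For almost every $u$, the image of Lebesgue measure on $[0,1]$ under $g(u,\cdot)$ has density
$$
w(u,\alpha)=\sum_{v\in[0,1]:\ g(u,v)=\alpha,\ g_v(u,v)\ne0}|g_v(u,v)|^{-1}.
$$
We use the uniform finiteness and monotonicity theorems for the o-minimal structure $\mathbb R_{\rm an}$ (van den Dries and Miller 1996). They give an integer $n_0$ such that this sum always has at most $n_0$ terms, and such that each $w(\cdot,\alpha)$ is monotone between at most $n_0$ breakpoints, including $0$ and $1$.

Splitting Lebesgue measure according to whether $|g_v|\le s$, and using (5), gives $\rho_N^U\le Cs^c+C/(s\sqrt N)$. The same holds for $\rho_N^V$, so $\rho_N\le CN^{-c}$.

Note that $p_j(\alpha)=\int_{I_j}w(u,\alpha)\,du$. Put $\Gamma=(N\sum_jp_j^2)^{1/2}$ and $W=\int\Gamma=\sqrt N\rho_N^U\ge1$. Fix $\alpha$. For all but at most $4n_0$ indices $j$, the function $w(\cdot,\alpha)$ is monotone on $I_{j-1}\cup I_j\cup I_{j+1}$. On each such $I_j$,
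$$
w\le N\max(p_{j-1},p_{j+1})\le\sqrt N\,\Gamma .
$$
Each remaining interval has $p_j\le\Gamma/\sqrt N$. Consequently,
$$
\int w\,du\le\Gamma,\qquad\int_{w>\sqrt N\Gamma}w\,du\le\frac{C\Gamma}{\sqrt N},\qquad\int_{w\le\sqrt N\Gamma}w^2\,du\le C\Gamma^2. \tag{11}
$$

Let $\Omega$ be the set of $(u,v)\in[0,1]^2$ at which $w(u,g)\le\sqrt N\,\Gamma(g)$ and the analogous inequality for the other block both hold. By (11), its complement has area at most $C\rho_N$. Let $T_\Omega(f,h)$ be the density of the image of $\mathbf 1_\Omega f(u)h(v)\,du\,dv$ under $g$. Let $A_u^\Omega h$ be the density of the image of $\mathbf 1_\Omega(u,v)h(v)\,dv$ under $g(u,\cdot)$.

Let $\mathsf H$ be the operator that averages over consecutive bins of length $\varepsilon$. It is a contraction on $L^1$ and satisfies $\|(\mathsf H-1)k\|_1\le2\sup_{|t|\le\varepsilon}\|(\tau_t-1)k\|_1$. By Lemma 7, taking $\varepsilon=N^{-C}$ with $C$ large ensures that
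$$
\|\mathsf HT_\Omega(f,h)-T(f,h)\|_1\le C\rho_N. \tag{12}
$$

*Step 2: weighted spaces.* Define
$$
\mu(v)=1+\int\mathbf 1_\Omega(u,v)\frac{w(u,g(u,v))}{\Gamma(g(u,v))}\,du,\qquad H_1=L^2([0,1],\mu\,dv).
$$
The denominator is positive almost everywhere, and (11) gives $\int\mu\le CW$.

Let $H_2$ be the space of step functions on the bins $J$ with $\int_J\Gamma>0$, with squared norm $\sum_J(\int_Jk)^2/\int_J\Gamma$. Its dimension is at most $C/\varepsilon$. By the Cauchy–Schwarz inequality,
$$
\|k\|_1\le\sqrt W\|k\|_{H_2}\quad(k\in H_2),\qquad\|\mathsf Hk\|_{H_2}^2\le\int k^2/\Gamma .
$$

Consider $B_u=\mathsf HA_u^\Omega:H_1\to H_2$. Since $(A_u^\Omega k)^2\le w\,A_u^\Omega(k^2)$,
$$
\|B_uk\|_{H_2}^2\le\int\mathbf 1_\Omega\,\frac{w(u,g)}{\Gamma(g)}\,k(v)^2\,dv .
$$
Thus $\|B_u\|\le N^{1/4}$ and $\|\int B_u^*B_u\,du\|\le1$.

A linear functional of norm one on $H_2$ is integration against a step function $\varphi$ with $\int\varphi^2\Gamma=1$. Since $\mu\ge1$, its composition with $B_u$ has squared norm at most $\int\varphi(g(u,v))^2\,dv=\int\varphi^2w\,d\alpha$. Integrating over $u$ and using (11) gives $\|\int B_uB_u^*\,du\|\le1$.

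*Step 3: estimation.* Apply Lemma 3 to $\xi B_U$ with $\sigma^2=\gamma^2=M$, $R=N^{1/4}$ and $D=\dim H_2$. Put $\mathcal A(\varphi)=\int\varphi(u)B_u\,du$, and choose $|\hat f|\le M$ by minimum distance as in (10). Then
$$
\mathbb E\|\mathcal A(\hat f-f)\|\le C\sqrt{\ln N/N}.
$$
Every $k$ with $|k|\le M$ has $\|k\|_{H_1}\le C\sqrt W$. Hence
$$
\mathbb E\sup_{|k|\le M}\|\mathsf HT_\Omega(\hat f-f,k)\|_1\le CW\sqrt{\ln N/N}=C\rho_N^U\sqrt{\ln N}.
$$
Define $\hat h$ symmetrically. By bilinearity and (12), $\mathsf HT_\Omega(\hat f,\hat h)$ estimates $T(f,h)$ with mean $L^1$ error at most $C\rho_N\sqrt{\ln N}$. □

Together, Theorems 4 and 8 show that under Assumptions 1–3, $\mathcal R_N\to0$ if and only if $g$ is not separable.

## 4 EXAMPLES

We give three analytical examples. The first applies the curvature criterion, the second compares our rate with FD, and the third has moving stationary points.

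### 4.1 Example 1: Additive and Nonadditive Conditions

The function $g=u+v$, which arises when conditioning on a log-price, is separable, so Theorem 4 applies.

Zhou et al. (2021) give $g=e^{uv}+v$ as a function covered by GLR but not by CDM. On the translated unit square $[0,1]\times[1,2]$, both partial derivatives are positive. At $u=0$ we have $\partial_u\ln(g_u/g_v)=v-1$, so $\kappa(0,v)=1$. Theorem 6 gives the rate $N^{-1/2}$ without any score.

### 4.2 Example 2: Finite Differences on Recombined Paths

Let $g_1(x,y)=xy$ on $[-1,1]^2$ and, for an integer $k\ge2$, let
$$
g(u,v)=u+v+\frac{(u-v)^k}{2k}.
$$
Both partial derivatives lie in $[1/2,3/2]$, and $\ln(g_u/g_v)$ is a nonaffine function of $u-v$. Theorem 6 therefore applies.

**Proposition 9** In this example, for every $\mathcal V\ge1$ there is a distribution satisfying Assumption 1 under which every function $\hat m$ with $|\hat m|\le1$ and total variation at most $\mathcal V$ satisfies
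$$
\int|\hat m-m|\,p\ge c\,\mathcal V^{-1/(k-1)}.
$$

*Proof.* Let $U,V$ be uniform, $X=\cos nU$, and $Y=\cos nV$. Then
$$
\int m(\alpha)p(\alpha)e^{-in\alpha}d\alpha=\frac14\sum_{\pm,\pm}\iint e^{in(\pm u\pm v-g)}\,du\,dv .
$$
Three of the terms are $O(1/n)$ by integration by parts. The term with two plus signs is $\frac14\int_{-1}^1(1-|z|)e^{-inz^k/(2k)}dz$. By stationary phase, it is asymptotic to a nonzero multiple of $n^{-1/k}$.

Substituting $\alpha=g(u,v)$ for $u$ and integrating by parts gives $|\iint\hat m(g)e^{-ing}\,du\,dv|\le C\mathcal V/n$. For large $n$, the loss is therefore at least $cn^{-1/k}-C\mathcal V/n$. Take $n$ to be a large multiple of $\mathcal V^{k/(k-1)}$. □

The FD ratio averages $X_iY_j$ over the pairs with $|g(U_i,V_j)-\alpha|\le\varepsilon$, and is set to zero if there are none. It is bounded by one and has at most $2N^2$ jumps. Its worst-case risk is thus at least $cN^{-2/(k-1)}$, even when $\varepsilon$ is chosen from the data. This is slower than the minimax rate for $k\ge6$, and the exponent tends to zero as $k$ grows.

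### 4.3 Example 3: Stationary Points That Move with $V$

Let $g(u,v)=v+(u-v)^k/(2k)$ with $k\ge2$, and let $g_1$ satisfy Assumption 2 and depend on both arguments. This $g$ is not separable and has a stationary point in $u$ at $u=v$.

Since $g_v\ge1/2$, we have $\rho_N^U\asymp N^{-1/2}$. For uniform $U$, the density of $g(U,v)$ is at most $C|\alpha-v|^{1/k-1}$. A matching lower bound holds for $\alpha\in[1/4,1/2]$ and $0<\alpha-v<c$. Therefore
$$
\rho_N\asymp N^{-1/k}\Big(\sum_{j=1}^Nj^{2/k-2}\Big)^{1/2}.
$$
By Theorem 8, the minimax rate is $\sqrt{\ln N/N}$ for $k=2$ and $N^{-1/k}$ for $k\ge3$, in each case within a factor $\sqrt{\ln N}$.

## 5 CONCLUSION

Under Assumptions 1–3, stored paths alone permit uniformly consistent estimation exactly when the conditioning function is not locally additive. If, in addition, its partial derivatives do not vanish, the Monte Carlo rate is attainable with no knowledge or smoothness of the input densities beyond an upper bound.

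Our loss averages over the conditioning level, whereas GLR treats a prescribed level, and we make no pointwise claim. The estimators solve convex problems at a resolution that is a high power of $1/N$. They establish the rates and have not been tested numerically. Practical algorithms, unbounded inputs, and the remaining factor $\sqrt{\ln N}$ in Theorem 8 are open.
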